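\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\allowdisplaybreaks[2]

\title{Optimal Trace-Distance Exponents for Quantum Covering\\ under One Bit of Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether the random constructions used in privacy amplification, classical-quantum soft covering, and decoupling are optimal in trace distance among all protocols, including protocols designed for the given state. We require a protocol to tolerate the leakage of one further bit, specified independently of its random seed. Under this requirement, two-universal hashing is optimal up to a factor $O(\log(M|E|))$ for every finite-dimensional classical-quantum state with side information $E$ and every key size $M\geq2$. For independent and identically distributed sources, the optimal error exponent is therefore the random-binning exponent at every rate. Independent codewords are likewise exponent-optimal at rates below the min-entropy of the input, and Haar decoupling is exponent-optimal when the retained dimension is at least twice the discarded one. Both statements also hold between the threshold and the critical rate. Without leakage the answer is different. If the source alphabet has more than $2|E|^2$ letters, then for almost every input distribution a deterministic hash beats random binning at every rate strictly between zero and the conditional entropy. The converses combine operator scaling with the noncommutative Khintchine inequality.
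\end{abstract}

\section{Introduction}

Many protocols in quantum Shannon theory and cryptography contain a step that removes a correlation with a system $E$. We consider three covering-type problems of this kind.

\begin{itemize}
\item \textbf{Classical-quantum (c-q) soft covering.}
A uniformly chosen entry of a codebook is sent through a c-q channel. The output should look like the output of a prescribed input distribution \cite{HanVerdu,ChengGao}.

\item \textbf{Privacy amplification against quantum side information.}
A classical string is hashed to a shorter key. The key should be uniform and independent of the adversary, who also learns which hash function was used \cite{Renner,Dupuis}.

\item \textbf{Decoupling.}
A quantum system is processed, and the part that is kept should be maximally mixed and independent of its environment. The usual protocols are a random unitary followed by a partial trace \cite{DBWR} and convex splitting \cite{ADJ}.
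\end{itemize}

Each problem has a standard random solution, and its trace-distance error is bounded by sandwiched R\'enyi quantities \cite{ChengGao,Dupuis,CDG}. Cheng, Gao, Li, and Qiu \cite{CGLQ} proved that these bounds give the exact decay rates of the standard ensembles. For instance, independent random binning at key rate $R$ has the exponent
\begin{equation}\label{eq:Epa}
E_{\mathtt{pa}}(R):=\max_{1\leq\alpha\leq2}\frac{\alpha-1}{\alpha}\bigl(H_\alpha^*(X|E)_\rho-R\bigr).
\end{equation}

This leaves open whether another protocol can do better. In special cases one can. Without side information, Hayashi improved on \eqref{eq:Epa} with a hash function adapted to the source \cite{Hayashi13}. For a uniform source, \cite{CGLQ} gives an algebraic ensemble with a larger exponent. He, Pradhan, and Winter improved on random coding for classical soft covering at high rates \cite{HPW}. The known converses that apply to all hash functions are based on smoothing the min-entropy \cite{HayashiWatanabe,RT}, and in general they do not match \eqref{eq:Epa}. Regula and Cheng \cite{RC} obtained sharp one-shot bounds and optimal exponents for universal randomness extraction.

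In this paper the protocol is arbitrary and may be designed for the state at hand. We ask only that its performance survive a small change in what the adversary knows. Namely, $E$ receives one more classical bit, which may be any measurement outcome on a purifying system and is specified before the seed of the protocol is drawn. A security proof that conditions on a test being passed already needs a guarantee of this type. For privacy amplification and decoupling, the requirement is equivalent, up to a factor of order $\eta$, to security for all states $\rho'$ with $(1-\eta)\rho\leq\rho'\leq(1+\eta)\rho$ (Lemma~\ref{lem:neighborhood}). It is thus a local minimax criterion in the spirit of H\'ajek \cite{Hajek}. At blocklength $n$, any $\eta=e^{-o(n)}$ gives the same exponents.

Our main result is that the standard constructions are then optimal. The statement is one-shot and holds state by state. For every c-q state, every $M\geq2$, and every ensemble of hash functions with $M$ outputs, the error of two-universal hashing under one bit of leakage is at most
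\[
360\,\bigl\lceil\log_2(2M|E|)\bigr\rceil
\]
times the error of that ensemble under the same criterion. Consequently, \eqref{eq:Epa} is the optimal exponent under leakage for independent and identically distributed (i.i.d.) sources, on both sides of the critical rate. Table~\ref{tab:main} lists the corresponding results for the three tasks. The rate restrictions in its first and last rows cannot simply be dropped (Remarks~\ref{rem:sc} and~\ref{rem:dec}).

Our second result shows that the leakage requirement is essential. Fix any side-information states, with $|\mathcal X|>2|E|^2$. For almost every input distribution, deterministic hash functions without leakage exceed \eqref{eq:Epa} at every rate $0<R<H(X|E)_\rho$ (Theorem~\ref{thm:beat}). Unlike the random coding exponent of a channel, \eqref{eq:Epa} therefore need not be optimal even close to the threshold, for sources with genuine side information.

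A converse for all protocols has to exclude two effects that independence excludes for a random ensemble. The contributions of different inputs may cancel, and they may be clustered on a small part of the output space. We use one leak with random signs against the first effect and one deterministic leak against the second. Random perturbations of the source were used by Radhakrishnan and Ta-Shma to bound the entropy loss of classical extractors \cite{RTS}. With quantum side information, the difficulty is to find a part of the state on which the two leaks can act. We obtain it from a constrained version of the log-determinant minimization behind Forster's transform and operator scaling \cite{Forster,Gurvits}.

\begin{table}[ht]
\centering
\caption{Optimal exponents over all protocols under one bit of leakage.}
\label{tab:main}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lll@{}}
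\toprule
\textbf{Task}&\textbf{Optimal exponent}&\textbf{Range}\\
\midrule
Soft covering (Theorem~\ref{thm:sc})&
$\max_{1\leq\alpha\leq2}\frac{\alpha-1}{\alpha}\bigl(R-I_\alpha^*(X:E)_\rho\bigr)$&
$R<H_{\min}(X)$, or $(*)$\\
Privacy amplification (Theorem~\ref{thm:pa})&
$\max_{1\leq\alpha\leq2}\frac{\alpha-1}{\alpha}\bigl(H_\alpha^*(X|E)_\rho-R\bigr)$&
all rates ($M_n\geq2$)\\
Decoupling (Theorem~\ref{thm:dec})&
$\max_{1\leq\alpha\leq2}\frac{\alpha-1}{\alpha}\bigl(H_\alpha^*(A|E)_\rho-R\bigr)$&
$m_n\geq2$, or $(*)$\\
\bottomrule
\end{tabular}

\smallskip
{\raggedright Here $R$ is the rate of the codebook size, of the key size $M_n$, or of the ratio $m_n$ of retained to discarded dimension. Condition $(*)$ says that the maximum is strictly larger than its $\alpha=2$ term. It means that $R$ lies on the threshold side of the critical rate.\par}
\end{table}

We do not determine the optimal exponent without leakage. Convex splitting is covered when the split system is classical, where it reduces to soft covering, and when the reference state is maximally mixed. General reference states are not covered.

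Section~\ref{sec:prelim} contains the estimates shared by the three tasks. Sections~\ref{sec:sc}--\ref{sec:dec} treat the tasks in turn.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
All systems are finite dimensional, $\pi_A=\id_A/|A|$, and $\log$ is the natural logarithm. We write $\|\cdot\|_p$ for the Schatten norms and $\{Z\leq a\}$ for a spectral projection. For a projection $P$, put $P^\perp=\id-P$. Given $\alpha\geq1$, we always set $s=(\alpha-1)/\alpha$. For $\alpha>1$, the sandwiched R\'enyi divergence is
\[
D_\alpha^*(\rho\|\sigma)=\frac1{\alpha-1}\log\Tr\bigl(\sigma^{-s/2}\rho\,\sigma^{-s/2}\bigr)^\alpha
\]
if $\supp\rho\subseteq\supp\sigma$, and $+\infty$ otherwise. The associated information quantities are
\[
H_\alpha^*(A|E)_\rho=-\min_{\sigma_E}D_\alpha^*(\rho_{AE}\|\id_A\otimes\sigma_E),\qquad
I_\alpha^*(X:E)_\rho=\min_{\sigma_E}D_\alpha^*(\rho_{XE}\|\rho_X\otimes\sigma_E),
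\]
where $\sigma_E$ ranges over states. They are continuous in $\alpha$ and tend to $H(A|E)_\rho$ and $I(X:E)_\rho$ as $\alpha\to1$ \cite{HT}. A c-q state is written $\rho_{XE}=\sum_xP_X(x)|x\rangle\langle x|\otimes\rho_E^x$, with all $P_X(x)>0$.

To treat the tasks together, we fix an algebra $\M\subseteq\mathcal B(AE)$, a weight $w_A$, and a density $\rho\in\M$, as follows.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
&$\M$&$w_A$&$\rho$\\
\midrule
Soft covering ($A=X$)&all $\sum_x|x\rangle\langle x|\otimes Z_x$&$\rho_X$&$\sum_x|x\rangle\langle x|\otimes\rho_E^x$\\
Privacy amplification ($A=X$)&all $\sum_x|x\rangle\langle x|\otimes Z_x$&$\id_X$&$\rho_{XE}$\\
Decoupling&$\mathcal B(AE)$&$\id_A$&$\rho_{AE}$\\
\bottomrule
\end{tabular}
\end{center}
Operators on $E$ are regarded as elements of $\M$. For $Z\in\M$, define
\[
\tr_AZ=\Tr_A(w_AZ),\qquad\tr Z=\Tr(w_AZ),\qquad\|Z\|_{p,w}=(\tr|Z|^p)^{1/p}.
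\]
Since $w_A$ commutes with $\M$, the functional $\tr$ is a trace on $\M$, and $\tr\rho=1$. Let $w_{\min}$ and $w_{\max}$ be the extreme eigenvalues of $w_A$. A nonzero projection in $\M$ has trace at least $w_{\min}$. A rank-one projection $e\in\M$ satisfies $\tr_Ae\leq w_{\max}\id_E$.

A protocol is described by its \emph{error map} $\Theta:\M\to\mathcal B(CE)$, the actual output minus the ideal output. It is linear, preserves adjoints, and acts only on $A$. It is random if the protocol has a seed. We put
\begin{align}
\Delta(\Theta,\rho)&:=\tfrac12\E\|\Theta(\rho)\|_1,\notag\\
\Delta^+(\Theta,\rho)&:=\sup\bigl\{\Delta(\Theta,\rho_0)+\Delta(\Theta,\rho_1):\ \rho_0,\rho_1\in\M,\ \rho_0,\rho_1\geq0,\ \rho_0+\rho_1=\rho\bigr\}.\label{eq:plus}
\end{align}
We call a pair $(\rho_0,\rho_1)$ as in \eqref{eq:plus} a \emph{leak}. It is an extension $\sum_l\rho_l\otimes|l\rangle\langle l|_L$ of $\rho$ by a classical bit $L$. The sum in \eqref{eq:plus} is the usual error with $EL$ in place of $E$. At blocklength $n$, the leak is an arbitrary splitting of $\rho^{\otimes n}$, so only one bit is leaked in total.

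\begin{lemma}[Leakage and small perturbations]\label{lem:neighborhood}
Let $w_A=\id_A$ and $0<\eta\leq1$. Let $D$ be the supremum of $\Delta(\Theta,\rho')$ over states $\rho'\in\M$ with $(1-\eta)\rho\leq\rho'\leq(1+\eta)\rho$. Then
\[
\frac\eta6\,\Delta^+(\Theta,\rho)\leq D\leq2\,\Delta^+(\Theta,\rho).
\]
\end{lemma}
\begin{proof}
The upper bound follows from the leak $(\rho'/2,\rho-\rho'/2)$. For the lower bound, let $Y\in\M$ satisfy $-\rho\leq Y\leq\rho$, and set $Y_0=(Y-(\Tr Y)\rho)/2$. The states $\rho\pm\eta Y_0$ are admissible. Hence $\E\|\Theta(\rho)\|_1\leq2D$ and $\eta\,\E\|\Theta(Y_0)\|_1\leq2D$, which gives $\E\|\Theta(Y)\|_1\leq6D/\eta$. Apply this to $Y=\rho_0$ and $Y=\rho_1$.
\end{proof}

\subsection{Lemmas for the direct bound}
All of our one-shot bounds are stated in terms of
\[
K_m(\rho):=\max\bigl\{\tr\rho T:\ T\in\M,\ 0\leq T\leq\id,\ \tr_AT^2\leq m\id_E\bigr\},\qquad m>0.
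\]
Closely related quadratic quantities appear in \cite{RT,RC,Wilde}. The next lemma is the standard second-moment bound in dual form; compare \cite{Wilde} and the strong converse proofs of \cite{CGLQ}.

\begin{lemma}[Direct bound]\label{lem:direct}
Suppose that every $Z\in\M$ satisfies
\begin{equation}\label{eq:moment}
\E\|\Theta(Z)\|_1\leq2\|Z\|_{1,w},\qquad|C|\,\E\|\Theta(Z)\|_2^2\leq4m\|Z\|_{2,w}^2.
\end{equation}
Then $\Delta^+(\Theta,\rho)\leq2K_m(\rho)$.
\end{lemma}
\begin{proof}
Let $0\leq\rho_l\leq\rho$, and let $\phi$ be the sign of $\Theta(\rho_l)$. Define a self-adjoint $T\in\M$ by $\tr TZ=\E\Tr\phi\,\Theta(Z)$. The first hypothesis gives $\|T\|_\infty\leq2$. For a rank-one projection $b$ on $E$, the second gives
\[
\|Tb\|_{2,w}^2=\tr(T\,Tb)=\E\Tr b\phi\,\Theta(Tb)\leq\sqrt{|C|}\,\bigl(\E\|\Theta(Tb)\|_2^2\bigr)^{1/2}\leq2\sqrt m\,\|Tb\|_{2,w}.
\]
Thus $\tr_AT^2\leq4m\id_E$, and $|T|/2$ is feasible for $K_m$. Therefore $\E\|\Theta(\rho_l)\|_1=\tr T\rho_l\leq\tr|T|\rho\leq2K_m(\rho)$. Sum over $l=0,1$ and divide by two.
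\end{proof}

Let $h_\alpha=-\min_{\sigma_E}D_\alpha^*(w_A\rho\|w_A\otimes\sigma_E)$. This is $-I_\alpha^*(X:E)_\rho$ for soft covering and the conditional entropy $H_\alpha^*$ for the other two tasks. For $r\in\mathbb R$, define
\[
\mathsf E(r):=\max_{1\leq\alpha\leq2}s\,(h_\alpha-r).
\]

We use the following result of \cite[Theorem~8 and Proposition~9]{CGLQ}, which builds on \cite{HT,MO}. Let $\omega_{AE}$ be a state and $\tau_A$ a full-rank state. Let $A_n(t)$ be the maximum of $\Tr\omega^{\otimes n}T$ over $0\leq T\leq\id$ with $\Tr_{A^n}(\tau_A^{\otimes n}T)\leq e^{-nt}\id$. Then $\mathsf H_t=\lim_n-\frac1n\log A_n(t)$ exists for $t>0$, and for every $\ell\in\mathbb R$,
\begin{equation}\label{eq:cited}
\inf_{t>0}\bigl\{\mathsf H_t+\tfrac12\max(\ell-t,0)\bigr\}=\max_{1\leq\alpha\leq2}s\Bigl(\ell-\min_{\sigma_E}D_\alpha^*(\omega_{AE}\|\tau_A\otimes\sigma_E)\Bigr).
\end{equation}

\begin{lemma}[Exponent of $K_m$]\label{lem:Kexp}
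If $\frac1n\log m_n\to r\in\mathbb R$, then $-\frac1n\log K_{m_n}(\rho^{\otimes n})\to\mathsf E(r)$.
\end{lemma}
\begin{proof}
Let $1<\alpha\leq2$, let $\sigma$ be a full-rank state on $E$, and let $T$ be feasible for $K_m(\rho)$. Since $1/s\geq2$, the Araki--Lieb--Thirring inequality \cite{Araki} gives
\[
\tr(\sigma^{s/2}T\sigma^{s/2})^{1/s}\leq\tr\sigma T^{1/s}\leq\tr\sigma T^2\leq m.
\]
H\"older's inequality then yields $K_m(\rho)\leq m^s\|\sigma^{-s/2}\rho\sigma^{-s/2}\|_{\alpha,w}$. The infimum of this norm over $\sigma$ is $e^{-sh_\alpha}$. Applying the bound to $\rho^{\otimes n}$ and $\sigma^{\otimes n}$ shows that the lower limit is at least $\mathsf E(r)$.

Conversely, put $a=\log\Tr w_A$, $\tau_A=e^{-a}w_A$, and $\omega=w_A\rho$. Let $T_n$ attain $A_n(t)$. If $A$ is classical, we dephase it so that $T_n$ belongs to the algebra. Since $\tr_{A^n}T_n^2\leq e^{n(a-t)}\id$, the operator $\min\{1,(m_ne^{-n(a-t)})^{1/2}\}\,T_n$ is feasible for $K_{m_n}$. The upper limit is therefore at most $\mathsf H_t+\frac12\max(a-r-t,0)$. Now use \eqref{eq:cited} with $\ell=a-r$.
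\end{proof}

\subsection{The scaling lemma}
A test that attains $K_m(\rho)$ need not be comparable to $\rho$, so it does not define a leak. We replace it by an operator that is both a good test and a part of the state, after a contraction has been applied on $E$.

Call $(u,G,F)$ an \emph{$m$-triple} if $u>0$, $G$ is an invertible operator on $E$ with $0\leq G\leq\id_E$, and $F\in\M$ satisfies
\[
0\leq F\leq\id,\qquad uF\leq G\rho G,\qquad\tr_AF^2\leq m\id_E.
\]
Its \emph{value} is $u\tr F^2$. Let $\Gamma_m(\rho)>0$ be the supremum of the values of all $m$-triples.

\begin{lemma}[Scaling lemma]\label{lem:scaling}
Let $J=\bigl\lceil\log_2\bigl(2|E|\max\{1,m/w_{\min}\}\bigr)\bigr\rceil$. Then
\[
\Gamma_m(\rho)\leq K_m(\rho)\leq(3\sqrt2\,J+1)\,\Gamma_m(\rho).
\]
In particular, some $m$-triple has value at least $K_m(\rho)/(6J)$.
\end{lemma}
\begin{proof}
For an $m$-triple, $T=GFG$ satisfies $T^2\leq GF^2G$ and is feasible for $K_m$. Moreover, $u\tr F^2\leq\tr FG\rho G=\tr\rho T$. This proves the first inequality. Write $\Gamma=\Gamma_m(\rho)$.

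\emph{One level.}
We claim that for every $u>0$ there are projections $P$ on $E$ and $Q\in\M$ with
\begin{equation}\label{eq:level}
m\Tr P\leq\Gamma/u,\qquad\tr Q\leq\Gamma/u,\qquad\|P^\perp\rho^{1/2}Q^\perp\|_{4,w}^4\leq\Gamma u.
\end{equation}
Let $\Phi(x)=x^2/2$ for $x\leq1$ and $\Phi(x)=\frac12+\log x$ for $x\geq1$. This function is nonnegative and continuously differentiable, and $x\Phi'(x)=\min(x,1)^2$ for $x\geq0$. Minimize
\[
\Psi(W)=\tr\Phi\bigl(\rho^{1/2}W\rho^{1/2}/u\bigr)-m\log\det W
\]
over invertible operators $0\leq W\leq\id_E$. A minimizer $W$ exists because $\Psi$ tends to infinity as $\det W\to0$. Set
\[
G=W^{1/2},\qquad L=G\rho G/u,\qquad F=\min(L,1).
\]
With $N=G\rho^{1/2}/\sqrt u$, we have $N\Phi'(N^*N)N^*=L\Phi'(L)=F^2$. Hence, for self-adjoint $Z$ on $E$,
\[
\frac{d}{dt}\Psi\bigl(G(\id+tZ)G\bigr)\Big|_{t=0}=\Tr Z\,(\tr_AF^2-m\id_E).
\]
Every $Z\leq0$ is a feasible direction, so $\tr_AF^2\leq m\id_E$. Thus $(u,G,F)$ is an $m$-triple, and $\tr F^2\leq\Gamma/u$. The projection $P=\{W<1\}$ is also a feasible direction, so $m\Tr P\leq\tr PF^2\leq\Gamma/u$.

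Since $P^\perp G=P^\perp$, we have $P^\perp\rho P^\perp=uP^\perp LP^\perp$. In each block of $\M$, this operator has the same nonzero eigenvalues as $S=\rho^{1/2}P^\perp\rho^{1/2}$. Compression does not increase the ordered eigenvalues of a positive operator. Therefore
\[
\tr\min(S,u)^2\leq u^2\tr F^2\leq\Gamma u.
\]
The projection $Q=\{S>u\}$ now satisfies the remaining two bounds in \eqref{eq:level}.

\emph{All levels.}
Put $u_0=2\Gamma/\min\{m,w_{\min}\}$ and $u_j=2^{-j}u_0$ for $0\leq j\leq J$. Then $m|E|u_J\leq\Gamma$. Let $P_j,Q_j$ satisfy \eqref{eq:level} at level $u_j$. The choice of $u_0$ forces $P_0=0$ and $Q_0=0$. Let $\widehat P_j$ project onto the span of the ranges of $P_0,\dots,P_j$, and define $\widehat Q_j$ in the same way. The increments $p_j=\widehat P_j-\widehat P_{j-1}$ and $q_j=\widehat Q_j-\widehat Q_{j-1}$ satisfy
\[
m\Tr p_j\leq\Gamma/u_j,\qquad\tr q_j\leq\Gamma/u_j.
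\]
Set $N_j=\widehat P_j^\perp\rho^{1/2}\widehat Q_j^\perp$ and $\omega_j=N_jN_j^*$. Then $\omega_0=\rho$, and \eqref{eq:level} gives $\|\omega_j\|_{2,w}^2=\|N_j\|_{4,w}^4\leq\Gamma u_j$.

For $j\geq1$, let $\omega_j'=N_{j-1}\widehat Q_j^\perp N_{j-1}^*$. We have $0\leq\omega_j'\leq\omega_{j-1}$ and $\omega_j=p_j^\perp\omega_j'p_j^\perp$. Consequently,
\begin{equation}\label{eq:telescope}
\omega_{j-1}-\omega_j=N_{j-1}q_jN_{j-1}^*+p_j\omega_j'+p_j^\perp\omega_j'p_j.
\end{equation}
Let $T$ be feasible for $K_m(\rho)$. Since $T\leq\id$, the first term contributes
\[
\tr TN_{j-1}q_jN_{j-1}^*\leq\|q_j\|_{2,w}\|N_{j-1}^*N_{j-1}\|_{2,w}\leq\sqrt{\Gamma/u_j}\,\sqrt{\Gamma u_{j-1}}=\sqrt2\,\Gamma.
\]
Since $\|Tp_j\|_{2,w}^2\leq m\Tr p_j\leq\Gamma/u_j$, each of the other two terms also contributes at most $\sqrt2\,\Gamma$ in absolute value. Finally, $\tr T\omega_J\leq\sqrt{m|E|}\sqrt{\Gamma u_J}\leq\Gamma$. Summing \eqref{eq:telescope} over $j$ proves the second inequality. The last assertion follows from $3\sqrt2\,J+1<6J$.
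\end{proof}

\subsection{Lemmas for the converse}
Throughout, $\xi_i$ are independent uniform signs. We use the noncommutative Khintchine inequality of Lust-Piquard and Pisier \cite{LPP}, with the constant of Haagerup and Musat \cite{HM}. In dual form, it states that finite families of self-adjoint matrices $A_i,B_i$ satisfy
\begin{equation}\label{eq:khintchine}
\sum_i\Tr A_iB_i\leq\sqrt3\,\Bigl\|\sum_iB_i^2\Bigr\|_\infty^{1/2}\,\E_\xi\Bigl\|\sum_i\xi_iA_i\Bigr\|_1.
\end{equation}

\begin{definition}\label{def:rigid}
A deterministic error map $\Theta$ is \emph{$m$-rigid} if the following holds. Let $F=\sum_i\lambda_ie_i$, where $0<\lambda_i\leq1$ and the $e_i$ are mutually orthogonal rank-one projections in $\M$. If
\begin{equation}\label{eq:spread}
\tr_AF^2\leq m\id_E\qquad\text{and}\qquad\tr_Ae_i\leq\tfrac m2\id_E\quad\text{for all }i,
\end{equation}
then, with $F_\xi=\sum_i\xi_i\lambda_ie_i$,
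\begin{equation}\label{eq:rigid}
\tr F^2\leq11\,\E_\xi\|\Theta(F_\xi)\|_1+4\|\Theta(F^2)\|_1.
\end{equation}
\end{definition}

The next lemma shows that rigidity follows from dimensions alone. The term $\Theta(F^2)$ detects clustering, and the term $\Theta(F_\xi)$ is large when there is none.

\begin{lemma}[Channels are rigid]\label{lem:rigid}
Let $w_A=\id_A$, let $\Lambda:A\to C$ be a quantum channel, and put $\Theta(Z)=\Lambda(Z)-\pi_C\otimes\Tr_AZ$. Suppose that $\rank\Lambda(e)\leq k$ for every rank-one projection $e\in\M$, and that $|C|/k\geq m$. Then $\Theta$ is $m$-rigid.
\end{lemma}
\begin{proof}
Let $F$ satisfy \eqref{eq:spread}. Put
\[
\beta_i=\Lambda(e_i),\qquad V=\Lambda(F^2)=\sum_i\lambda_i^2\beta_i,\qquad\Pi=\{V\leq3/k\},\qquad\delta=\|\Theta(F^2)\|_1.
\]
The operator $\Theta(F^2)$ is traceless, and $\pi_C\otimes\Tr_AF^2\leq\id/k$. Hence
\[
\Tr\Pi^\perp V\leq\frac\delta2+\frac1k\Tr\Pi^\perp\leq\frac\delta2+\frac13\Tr\Pi^\perp V,
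\]
so $\Tr\Pi^\perp V\leq3\delta/4$.

We apply \eqref{eq:khintchine} with $A_i=\lambda_i\Theta(e_i)$ and $B_i=\lambda_i(\Pi\beta_i\Pi)^{1/2}$. Then $\sum_iB_i^2=\Pi V\Pi\leq(3/k)\id$. Let $g_i=\Tr\Pi\beta_i$. Since $\Pi\beta_i\Pi$ has rank at most $k$,
\[
\Tr\beta_i(\Pi\beta_i\Pi)^{1/2}=\Tr(\Pi\beta_i\Pi)^{3/2}\geq\frac{g_i^{3/2}}{\sqrt k}\geq\frac{1-\frac32(1-g_i)}{\sqrt k}.
\]
By \eqref{eq:spread}, $\|\pi_C\otimes\Tr_Ae_i\|_2^2\leq m/(2|C|)\leq1/(2k)$. The Cauchy--Schwarz inequality therefore gives
\[
\Tr(\pi_C\otimes\Tr_Ae_i)(\Pi\beta_i\Pi)^{1/2}\leq1/\sqrt{2k}.
\]
Using $\sum_i\lambda_i^2(1-g_i)=\Tr\Pi^\perp V$, we conclude that
\[
\Bigl(1-\frac1{\sqrt2}\Bigr)\Tr F^2-\frac98\,\delta\leq\sqrt k\sum_i\Tr A_iB_i\leq3\,\E_\xi\|\Theta(F_\xi)\|_1.
\]
This implies \eqref{eq:rigid}.
\end{proof}

\begin{proposition}[General converse]\label{prop:converse}
\leavevmode
\begin{enumerate}
\item If $m\geq2w_{\max}$ and every realization of $\Theta$ is $m$-rigid, then, with $J$ as in Lemma~\ref{lem:scaling},
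\[
\Delta^+(\Theta,\rho)\geq\frac{K_m(\rho)}{180J}.
\]
The bound already holds on average over a random leak whose distribution depends only on $\rho$ and $m$.
\item Let $\frac1n\log m_n\to r$, and let every realization of $\Theta_n$ be $m_n$-rigid at blocklength $n$. Assume that $m_n\geq2w_{\max}^n$ for all large $n$, or that $\mathsf E(r)>\frac12(h_2-r)$. Then
\[
\limsup_{n\to\infty}-\frac1n\log\Delta^+(\Theta_n,\rho^{\otimes n})\leq\mathsf E(r).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $(u,G,F)$ be an $m$-triple such that $F$ has a decomposition satisfying \eqref{eq:spread}. Choose $Z=F_\xi$ with probability $11/15$ and $Z=F^2$ with probability $4/15$. In both cases $-F\leq Z\leq F$. Hence $Y=uG^{-1}ZG^{-1}$ satisfies $-\rho\leq Y\leq\rho$, and $((\rho+Y)/2,(\rho-Y)/2)$ is a leak. Since $\Theta$ acts only on $A$ and $G$ is a contraction on $E$,
\[
\Bigl\|\Theta\Bigl(\frac{\rho+Y}2\Bigr)\Bigr\|_1+\Bigl\|\Theta\Bigl(\frac{\rho-Y}2\Bigr)\Bigr\|_1\geq\|\Theta(Y)\|_1\geq\|G\,\Theta(Y)\,G\|_1=u\|\Theta(Z)\|_1.
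\]
By \eqref{eq:rigid}, the average error of this random leak is at least $u\tr F^2/30$ for every realization of $\Theta$. Averaging over the seed gives
\begin{equation}\label{eq:value}
\Delta^+(\Theta,\rho)\geq\frac{u\tr F^2}{30}.
\end{equation}
If $m\geq2w_{\max}$, the second condition in \eqref{eq:spread} is automatic. Lemma~\ref{lem:scaling} then proves the first part. At blocklength $n$ we have $J=O(n)$, so Lemma~\ref{lem:Kexp} proves the second part when $m_n\geq2w_{\max}^n$.

Suppose instead that $\mathsf E(r)>\frac12(h_2-r)$. The function $t\mapsto\mathsf E(t)+t/2$ is convex and nondecreasing, and it tends to $h_2/2$ as $t\to-\infty$. It is strictly increasing wherever it exceeds this limit. For all small $\gamma>0$ we therefore have
\begin{equation}\label{eq:slope}
\mathsf E(r-\gamma/2)+\gamma/4>\mathsf E(r-\gamma).
\end{equation}
Put $m'=m_ne^{-n\gamma}$ and $\theta=e^{-n\gamma/4}$. By Lemmas~\ref{lem:Kexp} and~\ref{lem:scaling}, there is an $m'$-triple $(u,G,F)$ for $\rho^{\otimes n}$ of value $e^{-n\mathsf E(r-\gamma)+o(n)}$. Split $F=F_{\rm lo}+F_{\rm hi}$, where $F_{\rm lo}=F\{F\leq\theta\}$. Then $(u\theta,G,F_{\rm lo}/\theta)$ is an $(m'/\theta^2)$-triple. The same two lemmas give
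\[
u\tr F_{\rm lo}^2\leq\theta\,\Gamma_{m'/\theta^2}(\rho^{\otimes n})=e^{-n(\mathsf E(r-\gamma/2)+\gamma/4)+o(n)}.
\]
By \eqref{eq:slope}, the triple $(u,G,F_{\rm hi})$ still has value $e^{-n\mathsf E(r-\gamma)+o(n)}$. Each rank-one projection $e_i$ in a decomposition of $F_{\rm hi}$ satisfies $\theta^2e_i\leq F^2$. Hence $\tr_{A^n}e_i\leq m_ne^{-n\gamma/2}\id\leq(m_n/2)\id$ for large $n$. Thus \eqref{eq:value} applies to $(u,G,F_{\rm hi})$ with $m=m_n$, and the upper limit is at most $\mathsf E(r-\gamma)$. Let $\gamma\to0$.
\end{proof}

\section{Classical-quantum soft covering}\label{sec:sc}
\subsection{Problem statement and main result}
\begin{definition}[Soft covering with leakage]
A protocol of size $M$ is any probability distribution on codebooks $(x(1),\dots,x(M))\in\mathcal X^M$, with repetitions allowed. Its error map is
\[
\Theta(Z)=\frac1M\sum_{j=1}^MZ_{x(j)}-\sum_xP_X(x)Z_x.
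\]
A leak splits every $\rho_E^x$ into two positive parts, so that the channel emits one more bit. Let $\Delta^+_{\mathtt{sc}}(\rho,M)$ be the infimum of $\Delta^+(\Theta,\rho)$ over all protocols of size $M$.
\end{definition}

Write $H_{\min}(X)=-\log\max_xP_X(x)$.

\begin{theorem}\label{thm:sc}
Let $\rho_{XE}$ be a c-q state.
\begin{enumerate}
\item If $M\max_xP_X(x)\leq1/2$, then
\[
\frac{K_{1/M}(\rho)}{180\,\bigl\lceil\log_2\bigl(2|E|/(M\min_xP_X(x))\bigr)\bigr\rceil}\leq\Delta^+_{\mathtt{sc}}(\rho,M)\leq2K_{1/M}(\rho).
\]
Independent codewords drawn from $P_X$ satisfy the upper bound.
\item Let $\frac1n\log M_n\to R\geq0$. Then
\[
\lim_{n\to\infty}-\frac1n\log\Delta^+_{\mathtt{sc}}(\rho^{\otimes n},M_n)=\max_{1\leq\alpha\leq2}\frac{\alpha-1}\alpha\bigl(R-I_\alpha^*(X:E)_\rho\bigr),
\]
provided that $R<H_{\min}(X)$ or that the right-hand side exceeds $\frac12(R-I_2^*(X:E)_\rho)$.
\end{enumerate}
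\end{theorem}

\begin{remark}\label{rem:sc}
Some restriction on the rate is needed. If $P_X$ is uniform and $M_n=|\mathcal X|^n$, the codebook that lists every word once has zero error under every leak.
\end{remark}

\subsection{The reliability function}
\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Take $m=1/M$ and $|C|=1$. For independent codewords, the triangle inequality gives the first bound in \eqref{eq:moment}. Independence gives $\E\|\Theta(Z)\|_2^2\leq\|Z\|_{2,w}^2/M$, and hence the second. The direct bounds follow from Lemmas~\ref{lem:direct} and~\ref{lem:Kexp}, with $r=-R$. By Proposition~\ref{prop:converse}, it remains to show that every fixed codebook is $(1/M)$-rigid.

Let $F$ satisfy \eqref{eq:spread}, and write $e_i=|x_i\rangle\langle x_i|\otimes b_i$ with $b_i$ a rank-one projection on $E$. Then $P_X(x_i)\leq1/(2M)$. Let $n_i$ be the number of occurrences of $x_i$ in the codebook, and put
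\[
V=\frac1M\sum_in_i\lambda_i^2b_i,\qquad\Pi=\{V\leq3/M\},\qquad\delta=\|\Theta(F^2)\|_1=\|V-\tr_AF^2\|_1.
\]
Then $\Tr V\geq\tr F^2-\delta$. Also,
\[
\Tr\Pi^\perp V\leq\delta+\frac1M\Tr\Pi^\perp\leq\delta+\frac13\Tr\Pi^\perp V,
\]
so $\Tr\Pi^\perp V\leq3\delta/2$.

Let $A_i=\lambda_i\Theta(e_i)=\lambda_i(n_i/M-P_X(x_i))b_i$. Let $B_i=\lambda_i\Pi b_i\Pi$ if $n_i\geq1$, and $B_i=0$ otherwise. Then $\sum_iB_i^2\leq M\,\Pi V\Pi\leq3\id$. If $n_i\geq1$, then $n_i/M-P_X(x_i)\geq n_i/(2M)$. With $g_i=\Tr\Pi b_i$, the inequality $g_i^2\geq1-2(1-g_i)$ gives
\[
\sum_i\Tr A_iB_i\geq\sum_i\frac{n_i\lambda_i^2g_i^2}{2M}\geq\frac12\bigl(\Tr V-2\Tr\Pi^\perp V\bigr)\geq\frac12\bigl(\tr F^2-4\delta\bigr).
\]
By \eqref{eq:khintchine}, $\tr F^2\leq6\,\E_\xi\|\Theta(F_\xi)\|_1+4\delta$. This proves \eqref{eq:rigid}.
\end{proof}

\section{Privacy amplification}\label{sec:pa}
\subsection{Problem statement and main result}
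\begin{definition}[Privacy amplification with leakage]
A protocol of size $M$ is any probability distribution on functions $f:\mathcal X\to\{1,\dots,M\}$. The key register $C$ has dimension $M$, and the error map is
\[
\Theta_f(Z)=\sum_x\bigl(|f(x)\rangle\langle f(x)|-\pi_C\bigr)\otimes Z_x.
\]
Let $\Delta^+_{\mathtt{pa}}(\rho,M)$ be the infimum of $\Delta^+(\Theta_f,\rho)$ over all protocols of size $M$.
\end{definition}
The distribution of $f$ may depend on $\rho$, and the seed length is unrestricted. A protocol is two-universal if $\Pr\{f(x)=f(x')\}\leq1/M$ for all $x\neq x'$.

\begin{theorem}[Optimality of two-universal hashing]\label{thm:pa}
Let $\rho_{XE}$ be a c-q state.
\begin{enumerate}
\item For every $M\geq2$,
\[
\frac{K_M(\rho)}{180\,\lceil\log_2(2M|E|)\rceil}\leq\Delta^+_{\mathtt{pa}}(\rho,M)\leq2K_M(\rho).
\]
Every two-universal protocol satisfies the upper bound.
\item If $M_n\geq2$ and $\frac1n\log M_n\to R\geq0$, then
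\[
\lim_{n\to\infty}-\frac1n\log\Delta^+_{\mathtt{pa}}(\rho^{\otimes n},M_n)=E_{\mathtt{pa}}(R).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Against a single known function $f$, one can simply leak a bit of the key. The theorem does not rely on this. By Proposition~\ref{prop:converse}, there is one random leak, independent of the protocol, that enforces the lower bound against every hash function.
\end{remark}

\subsection{The reliability function}
\begin{proof}[Proof of Theorem~\ref{thm:pa}]
Take $m=M$. The map $\Theta_f$ is a difference of two channels, which gives the first bound in \eqref{eq:moment}. For a two-universal protocol, the collision estimate of \cite[Lemmas~20 and~21]{CGLQ} states that $\E\|\Theta_f(Z)\|_2^2\leq2\|Z\|_2^2$ for all $Z\in\M$. This gives the second bound. Lemmas~\ref{lem:direct} and~\ref{lem:Kexp} prove the direct parts.

A rank-one projection in $\M$ has the form $|x\rangle\langle x|\otimes b$. Any function $f$ maps it to the rank-one projection $|f(x)\rangle\langle f(x)|\otimes b$. By Lemma~\ref{lem:rigid} with $k=1$, every $\Theta_f$ is $M$-rigid. Since $M\geq2=2w_{\max}$, Proposition~\ref{prop:converse} proves both converses.
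\end{proof}

\subsection{Without leakage, random binning is not optimal}
\begin{theorem}\label{thm:beat}
Let $\{\rho_E^x\}_{x\in\mathcal X}$ be arbitrary states with $|\mathcal X|>2|E|^2$. Lebesgue-almost every $P_X$ has the following property. For every $0<R<H(X|E)_\rho$ and every sequence $M_n$ with $\frac1n\log M_n\to R$, there are functions $f_n:\mathcal X^n\to\{1,\dots,M_n\}$ such that
\[
\liminf_{n\to\infty}-\frac1n\log\Delta(\Theta_{f_n},\rho^{\otimes n})>E_{\mathtt{pa}}(R).
\]
The property also holds, with no assumption on $|\mathcal X|$, if $P_X$ is uniform and one of the states lies strictly between two other, distinct states of the family.
\end{theorem}

The error of random binning is dominated by atypical words, which are spread thinly over all bins. We collect them in an exponentially small fraction of the bins, where they fluctuate less. To avoid biasing the key, we select them with a randomized statistic of $X$ that is independent of $E$. Such statistics are familiar from the study of perfect privacy \cite{CMM}.

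\begin{proof}
We restrict $E$ to the joint support of the states, so that $\rho_E$ has full rank. Fix $0<R<H(X|E)_\rho$. Then $E_{\mathtt{pa}}(R)>0$, so the maximum in \eqref{eq:Epa} is attained at some $\alpha\in(1,2]$. Let $\sigma$ be an optimal state for $H_\alpha^*=H_\alpha^*(X|E)_\rho$; it has full rank. Define
\[
q_x(\alpha,\sigma)=\Tr\bigl(\sigma^{-s/2}\rho_E^x\sigma^{-s/2}\bigr)^\alpha,\qquad\widetilde P(x)=e^{(\alpha-1)H_\alpha^*}P_X(x)^\alpha q_x(\alpha,\sigma).
\]
By the definition of $H_\alpha^*$, $\widetilde P$ is a probability distribution. We first prove the conclusion under the assumption that no self-adjoint $O$ satisfies
\begin{equation}\label{eq:affine}
P_X(x)^{\alpha-1}q_x(\alpha,\sigma)=\Tr\rho_E^xO\qquad\text{for all }x.
\end{equation}

\emph{A statistic independent of $E$.}
By this assumption and linear duality, there is $v:\mathcal X\to\mathbb R$ with
\[
\sum_xv(x)\rho_E^x=0,\qquad|v(x)|\leq P_X(x),\qquad\beta:=\sum_x\widetilde P(x)\frac{v(x)}{P_X(x)}>0.
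\]
Given the word $x^n$, draw independent signs $S_i$ with means $v(x_i)/P_X(x_i)$. We have $\sum_x\frac12(P_X(x)\pm v(x))\rho_E^x=\rho_E/2$. Under the source, $S^n$ is therefore uniform and independent of $E^n$. If the word is instead drawn from $\widetilde P^{\otimes n}$, the signs are i.i.d.\ with mean $\beta$. Let $\mathcal G=\{\sum_iS_i\geq n\beta/2\}$ and $\kappa=\beta^2/8$. By Hoeffding's inequality, $\mathcal G$ has probability at most $e^{-n\kappa}$ under the source, and its complement has probability at most $e^{-n\kappa}$ under $\widetilde P^{\otimes n}$.

\emph{The hash function.}
Let $M=M_n$, $M^{(1)}=\lceil Me^{-n\kappa}\rceil$, and $M^{(2)}=M-M^{(1)}$. Both are positive for large $n$. Divide the bins into two groups of these sizes. Choose $\chi:\{\pm1\}^n\to[0,1]$ that equals one on $\mathcal G$ and has uniform mean $M^{(1)}/M$. Put $a_1(x^n)=\E[\chi(S^n)\mid x^n]$ and $a_2=1-a_1$. Independence of $S^n$ and $E^n$ gives
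\begin{equation}\label{eq:unbiased}
\sum_{x^n}P_X^{\otimes n}(x^n)\,a_j(x^n)\,\rho_{E^n}^{x^n}=\frac{M^{(j)}}M\,\rho_E^{\otimes n},\qquad j=1,2.
\end{equation}
Assign the words independently, sending $x^n$ to each bin of group $j$ with probability $a_j(x^n)/M^{(j)}$. For a bin $z$, let
\[
\omega_z=\sum_{x^n:\,f(x^n)=z}P_X^{\otimes n}(x^n)\rho_{E^n}^{x^n}.
\]
By \eqref{eq:unbiased}, $\E\omega_z=\rho_E^{\otimes n}/M$ for every $z$. The expected error is thus $\frac12\sum_z\E\|\omega_z-\E\omega_z\|_1$.

\emph{The error.}
Write $\sigma_n=\sigma^{\otimes n}$. H\"older's inequality gives $\|Y\|_1\leq\|\sigma_n^{-s/2}Y\sigma_n^{-s/2}\|_\alpha$. For $1\leq\alpha\leq2$, the Clarkson--McCarthy inequality \cite{McCarthy} states that
\[
\|Y+Y'\|_\alpha^\alpha+\|Y-Y'\|_\alpha^\alpha\leq2\bigl(\|Y\|_\alpha^\alpha+\|Y'\|_\alpha^\alpha\bigr).
\]
By induction, $\E_\xi\|\sum_i\xi_iY_i\|_\alpha^\alpha\leq\sum_i\|Y_i\|_\alpha^\alpha$. Symmetrization then shows that independent random matrices satisfy
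\[
\E\Bigl\|\sum_i(Y_i-\E Y_i)\Bigr\|_\alpha\leq2\Bigl(\sum_i\E\|Y_i\|_\alpha^\alpha\Bigr)^{1/\alpha}.
\]
For a bin $z$ in group $j$, these estimates yield
\[
\E\|\omega_z-\E\omega_z\|_1\leq2e^{-nsH_\alpha^*}\Bigl(\frac{\widetilde a_j}{M^{(j)}}\Bigr)^{1/\alpha},\qquad\widetilde a_j:=\sum_{x^n}\widetilde P^{\otimes n}(x^n)a_j(x^n).
\]
Here $\widetilde a_1\leq1$ and $\widetilde a_2\leq e^{-n\kappa}$. Summing over the bins bounds the expected error by
\[
e^{-nsH_\alpha^*}M^s\Bigl[\bigl(e^{-n\kappa}+M^{-1}\bigr)^s+e^{-n\kappa/\alpha}\Bigr].
\]
Some realization $f_n$ does at least as well. Since $1/\alpha\geq s$, its exponent is at least $E_{\mathtt{pa}}(R)+s\min\{\kappa,R\}>E_{\mathtt{pa}}(R)$.

\emph{The exceptional distributions.}
If \eqref{eq:affine} holds at some rate, then $P_X$ lies in the image of the map
\[
(\alpha,\sigma,O)\longmapsto\Bigl(\bigl(\Tr\rho_E^xO\,/\,q_x(\alpha,\sigma)\bigr)^{1/(\alpha-1)}\Bigr)_{x\in\mathcal X}.
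\]
Its domain consists of $\alpha>1$, full-rank states $\sigma$, and self-adjoint $O$ with all $\Tr\rho_E^xO>0$. This is a manifold of dimension $2|E|^2$. The map is smooth, because $q_x=\Tr((\rho_E^x)^{1/2}\sigma^{-s}(\rho_E^x)^{1/2})^\alpha$ involves only a positive definite operator on $\supp\rho_E^x$. If $|\mathcal X|>2|E|^2$, its image is a null set in $\mathbb R^{\mathcal X}$. Rescaling $O$ shows that the image is a cone, so it also meets the probability simplex in a null set. This set does not depend on $R$, which proves the first assertion.

For the second assertion, $P_X$ is constant. The left-hand side of \eqref{eq:affine} is then a strictly convex function of $\rho_E^x$, whereas the right-hand side is affine. They cannot agree at three states of which one lies strictly between the other two.
\end{proof}

\section{Partial-trace decoupling and convex splitting}\label{sec:dec}
\subsection{Problem statement and main result}
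\begin{definition}[Decoupling with leakage]
Let $0<m\leq|A|$. A protocol of ratio $m$ is a random quantum channel $\Lambda:A\to C$, each realization of which has at most $|C|/m$ Kraus operators. Its error map is
\[
\Theta(Z)=\Lambda(Z)-\pi_C\otimes\Tr_AZ.
\]
Let $\Delta^+_{\mathtt{dec}}(\rho,m)$ be the infimum of $\Delta^+(\Theta,\rho)$ over all systems $C$ and all protocols of ratio $m$.
\end{definition}

For $A=C\otimes D$, any ensemble of unitaries followed by the partial trace over $D$ has ratio $|C|/|D|=|A|/|D|^2$. Adjoining a maximally mixed ancilla of any size before applying the unitary leaves the ratio equal to $|A|/|D|^2$. Convex splitting with $N$ registers and reference state $\pi_A$ is the channel
\begin{equation}\label{eq:split}
\Lambda(Z)=\frac1N\sum_{j=1}^NZ_{A_jE}\otimes\bigotimes_{l\neq j}\pi_{A_l}.
\end{equation}
It has $|C|=|A|^N$ and at most $N|A|^{N-1}$ Kraus operators, so it has ratio $|A|/N$.

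\begin{theorem}\label{thm:dec}
Let $\rho_{AE}$ be a bipartite state.
\begin{enumerate}
\item If $2\leq m\leq|A|$, then
\[
\frac{K_m(\rho)}{180\,\lceil\log_2(2m|E|)\rceil}\leq\Delta^+_{\mathtt{dec}}(\rho,m)\leq2K_m(\rho).
\]
For every $0<m\leq|A|$, convex splitting with $N=\lfloor|A|/m\rfloor$ satisfies the upper bound. If $A=C\otimes D$ and $m=|C|/|D|$, so does a Haar-random unitary followed by the partial trace over $D$.
\item Let $0<m_n\leq|A|^n$ and $\frac1n\log m_n\to R\in\mathbb R$. Then
\[
\lim_{n\to\infty}-\frac1n\log\Delta^+_{\mathtt{dec}}(\rho^{\otimes n},m_n)=\max_{1\leq\alpha\leq2}\frac{\alpha-1}\alpha\bigl(H_\alpha^*(A|E)_\rho-R\bigr),
\]
provided that $m_n\geq2$ for all large $n$ or that the right-hand side exceeds $\frac12(H_2^*(A|E)_\rho-R)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:dec}
The converse cannot hold for all ratios. Suppose that $A=C\otimes D$ and $|C|\rank\rho_A\leq|D|$. A unitary can then move $\supp\rho_A$ into $D$ and entangle $C$ maximally with another part of $D$. This protocol has zero error under every leak.
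\end{remark}

\subsection{The reliability function}
\begin{proof}[Proof of Theorem~\ref{thm:dec}]
The first bound in \eqref{eq:moment} holds because $\Theta$ is a difference of two channels. For the second, put $Z^0=Z-\pi_A\otimes\Tr_AZ$, so that $\|Z^0\|_2\leq\|Z\|_2$.

For convex splitting, $\Theta(Z)$ is \eqref{eq:split} with $Z^0$ in place of $Z$. Since $\Tr_AZ^0=0$, its $N$ terms are orthogonal in the Hilbert--Schmidt inner product. Hence
\[
|C|\,\|\Theta(Z)\|_2^2=\frac{|A|}N\|Z^0\|_2^2\leq2m\|Z\|_2^2.
\]
For a Haar-random unitary, write $c=|C|$ and $k=|D|$. The twirling identity \cite[Sec.~VI]{CGLQ} gives
\[
c\,\E\|\Theta(Z)\|_2^2=ck\,\frac{c^2-1}{c^2k^2-1}\,\|Z^0\|_2^2\leq\frac ck\,\|Z\|_2^2.
\]
The direct bounds now follow from Lemmas~\ref{lem:direct} and~\ref{lem:Kexp}.

A channel with $k$ Kraus operators maps every pure state on $AE$ to a state of rank at most $k$. By Lemma~\ref{lem:rigid}, every realization of a protocol of ratio $m$ is $m$-rigid. Proposition~\ref{prop:converse} gives the converses.
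\end{proof}

\end{document}
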